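# Mean Intensities Determine the Background of a Nonlinear Hawkes Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the nonstationary Hawkes model of Cai, Zhang and Guan, each node has an unobserved background intensity, and a mean intensity that can be estimated by counting events. We ask whether inhibition can hide a change in the former from the latter. For a monotone link, we show that it cannot under the usual contraction condition, through an inverse inequality whose constant does not depend on the dimension. The condition is sharp: for every bound above one on the norm of the interaction matrix, there is a stable network in which two different backgrounds give the same mean intensities. The same argument yields a dimension-free lower bound on the covariance of the process, which replaces a positive definiteness assumption used in high-dimensional estimation. We then find the minimax rate for testing whether all backgrounds are constant. It equals the rate for independent Poisson processes, and is attained without sparsity and without estimating the network or the link. Testing a single specified node can be much harder.

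## 1 Introduction

Recordings of many interacting event streams, such as neuronal spike trains, are rarely stationary. Cai, Zhang and Guan (2020), hereafter CZG, model such data by a nonlinear Hawkes process with excitatory and inhibitory transfer functions and time-varying backgrounds. To test whether a background is constant, they first estimate the network. A practitioner might instead plot the firing rates and see whether they are flat. This raises a question about the model: *can the backgrounds change while all the mean intensities stay the same?*

For a linear process the answer is no, because the mean intensity $\mu$ satisfies $\nu=\mu-\omega*\mu$. The nonlinear case is different in two ways. *First*, the mean satisfies no closed equation, since it depends on moments of every order (Ocker et al., 2017). *Second*, inhibition destroys monotonicity. An additional event suppresses later events, which may release others, and the net effect on the mean could cancel.

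Existing identifiability results for nonlinear Hawkes processes start from the whole law, or from the conditional intensity (Bonnet et al., 2023; Sulem et al., 2024). The coupling of Brémaud and Massoulié (1996) bounds the effect of a perturbation from above, whereas our question needs a bound from below. A similar gap appears for covariances. Lower bounds are available for stationary linear processes (Hansen et al., 2015; Wang et al., 2025), and Wang and Zhu (2026) study the long-run variance under nonlinear self-excitation. For their more general model, CZG assume that the reduced covariance is non-negative definite, and Baars et al. (2026) retain this assumption. It already fails for a network with one edge between two nodes.

In this article we answer the question and develop its consequences.

1. (Inversion.) If the interaction matrix has spectral radius below one, the mean intensities determine the backgrounds in a Lipschitz manner. Moreover, every such network can produce any prescribed mean intensities inside the range of the link.
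2. (Sharpness.) The conclusion fails under any bound larger than one, even if the bound is imposed on both the spectral norm and the row sums.
3. (Covariance bound.) The covariance operator of a nonlinear, nonstationary Hawkes process is bounded below, with an explicit constant that does not involve the number of nodes.
4. (Tests of background intensity.) For $p$ nodes observed on $[0,T]$ and backgrounds of smoothness $d$, the minimax squared separation from constant backgrounds is of order $(\sqrt{\log p}/T)^{4d/(4d+1)}+(\log p)/T$. This holds for an unknown network and for $\log p$ up to order $T$. Testing one node with up to $s$ unknown parents can require squared separation of order $s^2(\log p)/T$.

For comparison, the test of CZG concerns one node and needs sparsity, an irrepresentable condition, a minimal signal condition and $\log p=O(T^{1/5})$.

The first result is an analogue of the theorems of density functional theory, in which a particle density determines the external potential (Hohenberg and Kohn, 1964; Runge and Gross, 1984; van Leeuwen, 1999). Those arguments rest on a variational principle or on Taylor expansion in time. Ours is a coupling argument.

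Section 2 states the model and Section 3 describes two procedures. Section 4 gives the results, and Section 5 lists what remains open. The proofs are in the Supplementary Materials.

## 2 Model

### 2.1 Notation

Write $[p]=\{1,\dots,p\}$ and $a^\pm=\max(\pm a,0)$. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. Inequalities, absolute values and products of $\mathbb R^p$-valued functions are taken at each node and time. On $[0,T]$, put
$$\langle f,g\rangle=\sum_j\int_0^Tf_jg_j\,dt,\qquad \|f\|^2=\langle f,f\rangle,\qquad N(f)=\sum_j\int_0^Tf_j\,dN_j .$$
For a scalar function $f$, $\operatorname{sd}(f)$ is the standard deviation of $f(t)$ when $t$ is uniform on $[0,T]$.

### 2.2 The multivariate Hawkes process model

Let $\overline N_1,\dots,\overline N_p$ be independent unit Poisson processes on $\mathbb R\times(0,\infty)$, with filtration $(\mathcal F_t)$. The process $N$ solves
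$$
\begin{gathered}
\lambda_j(t)=h\{\nu_j(t)+X_j(t)\},\qquad X_j(t)=\sum_k\int_{-\infty}^{t-}\omega_{jk}(t-v)\,dN_k(v),\\
dN_j(t)=\overline N_j\big(dt\times(0,\lambda_j(t)]\big).
\end{gathered}\tag{1}
$$
Its mean intensity is $\mu_j(t)=\mathbb E\lambda_j(t)$. The backgrounds $\nu_j$ are deterministic, measurable and bounded above. They may be negative or equal to $-\infty$, with the convention $h(-\infty)=0$. A *process on $[0,T]$*, as in CZG, has $\nu=-\infty$ before time zero and $\nu$ finite afterwards.

**Assumption 1.** The link $h:\mathbb R\to[0,\infty)$ is nondecreasing and 1-Lipschitz. The $\omega_{jk}$ are bounded and vanish outside $(0,b]$. The matrix $\Omega$ with entries $\Omega_{jk}=\int|\omega_{jk}|$ has spectral radius less than one.

The last requirement follows from either $\|\Omega\|_2<1$ or $\|\Omega\|_\infty<1$. CZG assume both, and use the link $h(y)=y^+$ for estimation. Define
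$$(Wf)_j(t)=\sum_k\int_0^b|\omega_{jk}(v)|f_k(t-v)\,dv,\qquad R=\sum_{n\ge0}W^n .$$
Under Assumption 1, bounded functions satisfy
$$f\le g+Wf\quad\Longrightarrow\quad f\le Rg.\tag{2}$$
By Young's inequality, $W$ has norm at most $\|\Omega\|_2$ on $L^2$. It has norm at most $\|\Omega\|_\infty$ on bounded functions.

The usual thinning iteration (Brémaud and Massoulié, 1996; CZG, Theorem 1) has successive differences bounded in mean by $W^nh(\nu)$. It gives the unique adapted solution of (1) with bounded mean intensity, and $\mu\le Rh(\nu)$. This solution is dominated by a stationary linear Hawkes process with transfer functions $|\omega_{jk}|$, so its counts are square integrable.

Nothing can be learned about the background of a node that is always silent. Statements about $\nu$ on its own scale therefore need the following condition.

**Assumption 2.** There are $\nu^*$ and $\kappa\in(0,1]$ such that, for all $j$ and $t\in[0,T]$, we have $\nu_j(t)\le\nu^*$ and
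$$\mathbb Eh\{y+X_j(t)\}-\mu_j(t)\ge\kappa\{y-\nu_j(t)\},\qquad \nu_j(t)\le y\le\nu^*.$$

For $h(y)=y^+$ it suffices that $\mathbb P\{\lambda_j(t)>0\}\ge\kappa$. The bounds $\mu_j\ge\Lambda_{\min}$ and $\lambda_j\le\lambda_{\max}$ assumed by CZG thus give $\kappa=\Lambda_{\min}/\lambda_{\max}$. We do not require bounded intensities. For bounded backgrounds and a link with a continuous positive derivative, Assumption 2 follows from Markov's inequality applied to $X_j(t)$.

## 3 Calibration and Testing

### 3.1 Calibrated thinning

Suppose that the network and a target mean intensity $\mu$ are given. We add one step to the thinning iteration. Start from $\lambda^{(0)}=\mu$. Given $\lambda^{(n)}$, define $N^{(n)}$ and $X^{(n)}$ as in (1), and set
$$
\begin{aligned}
\nu_j^{(n+1)}(t)&=\min\big\{y:\mathbb Eh\{y+X_j^{(n)}(t)\}=\mu_j(t)\big\},\\
\lambda_j^{(n+1)}(t)&=h\{\nu_j^{(n+1)}(t)+X_j^{(n)}(t)\}.
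\end{aligned}\tag{3}
$$
Every iterate has mean intensity exactly $\mu$.

### 3.2 A test based on counts

Divide $[0,T]$ into $M$ bins of length $\ell=T/M$, and divide each bin into quarters. Let $Y_{ji}$ and $Z_{ji}$ be the counts of node $j$ in the second and fourth quarters of bin $i$, divided by $\ell/4$. With bars denoting averages over bins, define
$$U_j=\frac1M\sum_{i=1}^M(Y_{ji}-\bar Y_j)(Z_{ji}-\bar Z_j).\tag{4}$$
We reject constancy of the backgrounds when $\max_jU_j$ is large. The unused quarters make the two factors nearly independent, so no unknown variance has to be subtracted.

## 4 Theoretical Properties

### 4.1 Inversion of the mean intensity

Let $N$ and $N'$ solve (1) with the same link, network and Poisson processes, and with backgrounds $\nu$ and $\nu'$. Where $\nu_j'(t)>\nu_j(t)$, define
$$u_j(t)=\mathbb Eh\{\nu'_j(t)+X_j(t)\}-\mu_j(t),\qquad m_j(t)=\{\mu_j'(t)-\mu_j(t)\}^+ .$$
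Where $\nu'_j(t)<\nu_j(t)$, exchange the roles of the two processes. Where the backgrounds agree, put $u_j(t)=m_j(t)=0$.

Thus $u\ge0$ is the direct effect of the change in background, before the network reacts. The function $m\le|\mu'-\mu|$ records the change in the mean, but only where it has the same sign as the change in background.

**Theorem 1.** *Under Assumption 1,*

*(i) $|\mu'-\mu|\le\mathbb E|\lambda'-\lambda|\le Ru$;*

*(ii) $u\le Rm$ and $\mathbb E|\lambda'-\lambda|\le2Rm$.*

Part (i) is the classical contraction estimate. Part (ii) is the main result: the same operator controls the inverse problem. In particular, two processes with the same link, network and mean intensities coincide. The triangle inequality alone gives $u\le|\mu'-\mu|+WRu$, which can be solved for $u$ only if the spectral radius is below $1/2$. We reach the full range by tracking created and deleted events separately, and bounding the larger of their two rates rather than their sum.

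Part (ii) also shows that raising the constant background of one node strictly raises its stationary rate, unless the process does not change at all. Paradoxical responses, known in rate models from Tsodyks et al. (1997), are therefore impossible under Assumption 1.

Under Assumption 2 we have $\kappa|\nu'-\nu|\le u\le|\nu'-\nu|$. This gives the following corollary.

**Corollary 1.** *Suppose that two processes on $[0,T]$ share a link and a network with $\|\Omega\|_2\le\rho<1$, and satisfy Assumptions 1 and 2 with the same constants. Then*
$$\kappa(1-\rho)\|\nu'-\nu\|\le\|\mu'-\mu\|\le(1-\rho)^{-1}\|\nu'-\nu\|.$$
*If instead $\|\Omega\|_\infty\le\rho$, the same bounds hold in the supremum norm.*

The map from backgrounds to mean intensities is also onto.

**Theorem 2.** *Suppose Assumption 1 holds, and let $J=[0,\infty)$ or $J=\mathbb R$. Let $\mu_1,\dots,\mu_p$ be measurable functions from $J$ into a compact subset of $(\inf_{\mathbb R}h,\sup_{\mathbb R}h)$, and set all intensities to zero outside $J$. Then the iteration (3) converges to a solution of (1) with mean intensity $\mu$, and*
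$$\mathbb E|\lambda^{(n)}-\lambda|\le2W^n\mu .$$
*The background of the limit is bounded on $J$, and it is constant if $J=\mathbb R$ and $\mu$ is constant. If $h$ is strictly increasing on $\{h>0\}$, no other background has mean intensity $\mu$.*

Hence the model can be parametrized by $(\mu,\omega)$, and these two components vary independently. When real-valued backgrounds are allowed, the mean intensities place no constraint on the network.

### 4.2 Sharpness of the contraction condition

Many networks with strong inhibition are stable although they violate Assumption 1. Stability alone does not give the conclusion of Theorem 1.

**Theorem 3.** *Let $h(y)=y^+$. For every $\gamma>1$ there is a finite network with bounded, compactly supported transfer functions and $\max(\|\Omega\|_2,\|\Omega\|_\infty)\le\gamma$, together with two positive constant backgrounds that differ at exactly one node, such that:*

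*(i) for each background, the process started from the empty history couples in finite time with a stationary process;*

*(ii) the two stationary processes have the same finite, positive mean intensity at every node.*

The construction begins with one self-inhibiting node that fires in triplets under a weak background and in doublets under a strong one. Its feedback is then routed through many weak linear relays.

### 4.3 Covariance bounds

**Theorem 4.** *Consider a process on $[0,T]$ satisfying Assumption 1, with $\|\Omega\|_2\le\rho<1$ and $0<\Lambda_{\min}\le\mu_j(t)\le\Lambda_{\max}$. For every bounded deterministic $f$,*
$$(1-\rho)^2\Lambda_{\min}\|f\|^2\le\operatorname{Var}N(f)\le(1-\rho)^{-2}\Lambda_{\max}\|f\|^2 .$$

The upper bound is a routine use of the effect of adding one point (compare Hillairet et al., 2022). The lower bound is the new part. Bounding a variance by a squared response is the Cramér–Rao argument, known in physics as a fluctuation–response inequality (Dechant and Sasa, 2020). What has to be proved is that the response cannot be small, and this is an infinitesimal form of Theorem 1(ii).

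Applying Theorem 4 with $f_k(v)=g_k(t-v)$, for each $t\in[b,T]$, bounds the expected Gram matrix.

**Corollary 2.** *Under the conditions of Theorem 4, for any deterministic $\phi$ and bounded $g_1,\dots,g_p$ supported in $(0,b]$,*
$$\mathbb E\,\frac1T\int_0^T\Big\{\phi(t)+\sum_k\int_0^{t-}g_k(t-v)\,dN_k(v)\Big\}^2dt\ \ge\ \Big(1-\frac bT\Big)(1-\rho)^2\Lambda_{\min}\sum_k\int_0^bg_k^2 .$$

This is the type of population bound for which CZG, in their Lemmas S10 and S11, assume that the reduced covariance $C^0$ is non-negative definite. That assumption is very restrictive. A node $k$ without parents is Poisson, so $C^0_{kk}=0$, and non-negative definiteness then forces $C^0_{jk}=0$ for every $j$. This excludes, for instance, their simulation Setting 1.1. Corollary 2 needs no such assumption, and it holds without a cone restriction and for any basis.

### 4.4 Test of background intensity

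Fix $\rho\in(0,1)$, $\kappa\in(0,1]$, $b,\bar h,L>0$ and an integer $d\ge1$. Let $\mathcal P$ be the class of processes on $[0,T]$ that satisfy Assumptions 1 and 2 and
$$\|\Omega\|_\infty\le\rho,\qquad h(\nu^*)\le\bar h,\qquad \nu_j(t)=g_j(t/T)\ \text{ with }\ \|g_j^{(d)}\|_{L^2[0,1]}\le L .$$
The link and the network vary over the class. Put
$$\Delta(\nu)=\max_j\operatorname{sd}(\nu_j),\qquad x=\log(ep),\qquad \Delta_*^2=\Big(\frac{\sqrt x}{T}\Big)^{4d/(4d+1)}+\frac xT .$$
The *risk* of a test is the sum of its worst-case error probabilities of the two kinds.

**Theorem 5.** *Let $\alpha\in(0,1/3)$. There are positive constants $K,C_0,C_1,c_0,c_1$, depending only on $\alpha,\rho,\kappa,b,\bar h,L,d$, such that the following statements hold whenever $x\le c_0T$.*

*(i) Take $M=\lceil K\Delta_*^{-1/d}\rceil$ in (4), and reject when $\max_jU_j>C_0\Delta_*^2$. Over $\mathcal P$, this test rejects with probability at most $\alpha$ if $\Delta(\nu)=0$, and with probability at least $1-\alpha$ if $\Delta(\nu)\ge C_1\Delta_*$.*

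*(ii) Every test of $\Delta(\nu)=0$ against $\Delta(\nu)\ge c_1\Delta_*$ has risk at least $1-\alpha$, even if the network is known to be empty.*

An unknown nonlinear network thus costs only a constant factor. Part (ii) adapts the standard construction for Poisson intensities (Ingster and Kutoyants, 2007). Part (i) uses both halves of Theorem 1, because the link is only Lipschitz and we cannot assume that $\mu$ has $d$ derivatives. The inverse bound shows that $\mu$ varies, and the forward bound shows that its variation is visible at the resolution of the bins.

Deciding whether a specified node has a varying background is a different problem, since that node may inherit its variation from others.

**Theorem 6.** *Let $\alpha\in(0,1/3)$, let $1\le s\le q\le p-1$ be integers, and put $A=\log(1+q/s^2)$. Suppose that $T\ge\max(2b,s^2A,s^2A^2)$. Restrict $\mathcal P$ to the link $y^+$ and to excitatory networks with at most $s$ edges. Every test of*
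$$\operatorname{sd}(\nu_1)=0\qquad\text{against}\qquad\operatorname{sd}(\nu_1)\ge c_2\,s\sqrt{A/T}$$
*has risk at least $1-\alpha$, where $c_2>0$ depends only on $\alpha$ and the constants of $\mathcal P$.*

This rate, and the prior used to obtain it, are familiar from the estimation of a sum of sparse coefficients (Cai and Guo, 2017; Collier et al., 2017). CZG suggest a decorrelated score test as a way to remove their minimal signal condition. Theorem 6 limits the power of any such test. For example, let $T<p\le e^{o(T)}$, $s=\lfloor\sqrt T\rfloor$ and $q=s^2$. One can then detect a vanishing departure from constancy somewhere in the network, but cannot decide whether node 1 has a departure of a fixed small size.

## 5 Discussion

Several questions remain open. Theorems 1 and 3 leave out the boundary case in which the norm of $\Omega$ equals one. We do not know whether the factor $(1-\rho)^2$ in Theorem 4 must vanish as $\rho\to1$. The test in Theorem 5 depends on the constants of the class, so practical use would need a data-driven calibration, and we report no numerical study. Finally, Theorem 6 is only a lower bound, and we do not claim a matching test.

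# Supplementary Materials

## A Proofs

### A1 Technical lemmas

Both lemmas concern a process on $[0,T]$ under Assumption 1. They are proved in Sections A8 and A9.

Let $N^{k,s}$ be the process obtained by forcing an event at node $k$ and time $s$, with the same Poisson processes. Put $\delta_j^{k,s}(t)=\lambda_j^{k,s}(t)-\lambda_j(t)$, which vanishes for $t\le s$. Let $r=\sum_{n\ge1}|\omega|^{*n}$ be the kernel of $R-I$; it is bounded. Write $W^*$ and $R^*$ for the adjoints with respect to $\langle\cdot,\cdot\rangle$, and put $d\mathcal M_k=dN_k-\lambda_k\,dt$.

**Lemma S1.** *We have $\mathbb E\{|\delta_j^{k,s}(t)|\mid\mathcal F_{s-}\}\le r_{jk}(t-s)$. For bounded $f$,*
$$N(f)-\mathbb EN(f)=\sum_k\int_0^TG_k\,d\mathcal M_k,$$
*where $G$ is predictable, $|G|\le R^*|f|$, and*
$$G_k(s)=f_k(s)+\sum_j\int_s^Tf_j(t)\,\mathbb E\{\delta_j^{k,s}(t)\mid\mathcal F_{s-}\}\,dt .$$

**Lemma S2.** *Suppose that $\|\Omega\|_\infty\le\rho\in(0,1)$ and $h(\nu)\le\bar h$. There are $c,C>0$, depending only on $\rho$ and $\bar h$, such that for every node $j$ and interval $I\subset[0,T]$,*
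$$\log\mathbb E\exp[\theta\{N_j(I)-\mathbb EN_j(I)\}]\le C\theta^2|I|,\qquad|\theta|\le c .$$

### A2 Proof of Theorem 1

Let $e^\pm=\mathbb E(\lambda'-\lambda)^\pm$ and $D=\max(e^+,e^-)$. These functions are bounded, and $e^+-e^-=\mu'-\mu$. By the thinning construction, the events of $N'$ that are not in $N$ have mean intensity $e^+$. The events of $N$ that are not in $N'$ have mean intensity $e^-$.

For (i), change the background first and then the input. The Lipschitz property gives
$$\mathbb E|\lambda'-\lambda|\le u+\mathbb E|X'-X|\le u+W\,\mathbb E|\lambda'-\lambda|,$$
and (2) applies.

For (ii), a positive contribution to $X_j'-X_j$ comes either from a created event through $\omega^+$, or from a deleted event through $\omega^-$. Negative contributions are described in the same way. Hence
$$\mathbb E(X_j'-X_j)^\pm\le\sum_k\big(\omega_{jk}^+*e_k^\pm+\omega_{jk}^-*e_k^\mp\big)\le(WD)_j.\tag{S1}$$
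Fix a node and a time at which $\nu'\ge\nu$, and omit them from the notation. Since $h$ is nondecreasing and 1-Lipschitz,
$$\lambda-\lambda'\le h(\nu'+X)-h(\nu'+X')\le(X'-X)^- .$$
By (S1), it follows that $e^-\le WD$, and therefore $e^+\le\mu'-\mu+WD$. The same display gives
$$u=\mu'-\mu+\mathbb E\{h(\nu'+X)-h(\nu'+X')\}\le\mu'-\mu+WD .$$
Where $\nu'\le\nu$, the same bounds hold with the processes exchanged. In particular, where $\nu'=\nu$, both $e^+$ and $e^-$ are at most $WD$. In every case,
$$\max(D,u)\le m+WD .$$
By (2), $D\le Rm$. Then $u\le m+WRm=Rm$, and $\mathbb E|\lambda'-\lambda|\le2D\le2Rm$. $\square$

### A3 Proof of Theorem 2

Let $V$ be an integrable random variable. The function $y\mapsto\mathbb Eh(y+V)$ is continuous and nondecreasing, with limits $\inf h$ and $\sup h$. So the minimum in (3) exists. It is measurable in $t$, since it is at most $y$ exactly when $\mathbb Eh\{y+X_j^{(n)}(t)\}\ge\mu_j(t)$.

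Suppose that $\mathbb EV=\mathbb EV'$, and that $H=h(y'+V')-h(y+V)$ has mean zero. By symmetry we may take $y'\ge y$. Then $H^-\le(V'-V)^-$, so
$$\mathbb E|H|=2\,\mathbb EH^-\le2\,\mathbb E(V'-V)^-=\mathbb E|V'-V|.\tag{S2}$$

All iterates have mean intensity $\mu$, so $\mathbb EX^{(n)}$ does not depend on $n$. Thus (S2) gives
$$\mathbb E|\lambda^{(n+1)}-\lambda^{(n)}|\le W\,\mathbb E|\lambda^{(n)}-\lambda^{(n-1)}|\le\dots\le2W^n\mu .$$
These bounds are summable uniformly in time. Hence $\lambda^{(n)}(t)$ converges, almost surely and in $L^1$, to a predictable $\lambda(t)$ with mean $\mu(t)$.

Define $N$ and $X$ from $\lambda$, and define $\nu$ by the minimum in (3) with $X$ in place of $X^{(n)}$. By (S2),
$$\mathbb E|\lambda^{(n+1)}-h(\nu+X)|\le W\,\mathbb E|\lambda^{(n)}-\lambda|\to0 .$$
Thus $\lambda=h(\nu+X)$. Iterating this last inequality gives the stated error bound.

Next we bound $\nu$. With $C=\sup_{j,t}\mathbb E|X_j(t)|$, Markov's inequality gives
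$$\mathbb Eh\{y+X_j(t)\}\ge(1-C/a)\,h(y-a),\qquad a>0 .$$
For large $a$ and then large $y$, the right side exceeds $\sup\mu$. So $\nu$ is bounded above. Domination by a stationary linear process now makes the variables $X_j(t)$ uniformly integrable. The inequality
$$\mathbb Eh\{y+X_j(t)\}\le h(y+a)+\mathbb E\{X_j(t)-a\}^+$$
then shows that $\nu$ is bounded below on $J$.

If $J=\mathbb R$ and $\mu$ is constant, the iterates and their limit are stationary, so $\nu$ is constant. Finally, two backgrounds with mean intensity $\mu$ have $u=0$ by Theorem 1(ii). On $J$ we have $\mathbb P\{\lambda_j(t)>0\}>0$, so strict monotonicity on $\{h>0\}$ forces them to be equal. $\square$

### A4 Proof of Theorem 3

**Step 1: one node.** Let $I_0=[3,3.2]\cup[6,6.4]$ and $I_1=[2,2.2]$. Define $\omega=0$ on $I_0$, $\omega=-50$ on $I_1$, and $\omega=-100$ on the rest of $(0,18]$. Let $F(\nu)$ be the stationary rate under the constant background $\nu$.

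Take $\nu\in\{50,100\}$. From an empty memory, the process waits an exponential time of mean $1/\nu$ for an event, which we place at time zero. Further events in $(0,18]$ must lie in $I_0\cup I_1$, with at most one in each of its three intervals. After time 18 the lag to the last event exceeds $11.6$, so nothing happens until 18 time units after that event. The memory is then empty again. These cycles are independent and identically distributed, with mean length between $18$ and $24.42$.

If $\nu=50$, no event occurs in $I_1$. With probability $(1-e^{-10})^2$ there is an event $t_1\in[3,3.2]$, followed by another in $t_1+[3,3.2]\subset[6,6.4]$. By the renewal-reward theorem,
$$F(50)\ge3(1-e^{-10})^2/24.42>0.122 .$$

If $\nu=100$, an event $t_1\in I_1$ occurs with probability $1-e^{-10}$. It is the last of its cycle, because
$$t_1+(I_0\cup I_1)\subset[4,4.4]\cup[5,5.4]\cup[8,8.6]$$
is disjoint from $I_0\cup I_1$. Otherwise the cycle has at most three events. Hence
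$$0<F(100)\le(2+e^{-10})/18<0.112 .$$

**Step 2: relays.** For $n\ge1$, choose $l$ with $\gamma^{l-1}\ge\sqrt n\int|\omega|$. Let $w$ be the uniform density on $(0,1/(nl)]$. Take a core node $0$ with background $\nu\in(0,100]$, and relay nodes $(i,a)\in[l]\times[n]$ with background $1/(nl)$. The nonzero transfer functions are
$$\omega_{(1,a),0}=n^{-1/2}w,\qquad\omega_{(i+1,a),(i,a)}=\gamma w,\qquad\omega_{0,(l,a)}=n^{-1/2}\gamma^{1-l}\omega .$$
All row sums of $\Omega$ are at most $\gamma$. Group the nodes into the core and the $l$ layers. Each block row and each block column then has one nonzero block, of spectral norm at most $\gamma$. Hence $\|\Omega\|_2\le\gamma$.

The relays are linear, so we may generate them by Poisson branching (Hawkes and Oakes, 1974). A core event at time $s$ contributes $(\omega*\Xi_s)(t-s)$ to the input of the core. Here $\Xi_s$ is $n^{-1/2}\gamma^{1-l}$ times the counting measure of the delays of its descendants in layer $l$. The $\Xi_s$ are independent copies of a random measure on $(0,1/n]$. Its mass has mean one and variance
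$$n^{-1/2}\sum_{i=0}^{l-1}\gamma^{-i}\le\frac{\gamma}{(\gamma-1)\sqrt n}.$$
Therefore $(\omega*\Xi_s)(v)\to\omega(v)$ in probability at every continuity point $v$ of $\omega$. The relay backgrounds add an independent stationary input $B_n(t)\le0$, with $\mathbb E|B_n(t)|\le n^{-1/2}\int|\omega|$.

Call the points $(t,z)$ of $\overline N_0$ with $z\le100$ candidates, and attach a copy of $\Xi$ to each. A candidate is accepted when
$$z\le\nu+B_n(t)+\sum_{s<t\ \text{accepted}}(\omega*\Xi_s)(t-s).\tag{S3}$$
The right side is at most 100, and core events more than 19 time units old do not enter it. Starting from the most recent gap of length 19 between candidates therefore defines a stationary solution. The solution started from the empty history agrees with it after a later such gap. This proves (i).

**Step 3: equal rates.** Let $F_n(\nu)$ be the stationary core rate. The core intensity at time zero is determined by finitely many decisions (S3). Almost surely, the lags involved avoid the discontinuities of $\omega$. For fixed $\nu$, almost surely no decision is a tie, either in (S3) or in the one-node model, because the heights are independent and continuously distributed.

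Bounded convergence now shows that $F_n$ is continuous, and that $F_n(\nu)\to F(\nu)$ for $\nu=50$ and $\nu=100$. So $0<F_n(100)<F_n(50)$ for large $n$. Since $F_n(\nu)\le\nu$, there is $\nu_0\in(0,50)$ with $F_n(\nu_0)=F_n(100)$. The relay rates are fixed affine functions of the core rate, so they agree as well. $\square$

### A5 Proof of Theorem 4

By Lemma S1,
$$\operatorname{Var}N(f)=\sum_k\int_0^T\mathbb E(G_k^2\lambda_k)\,ds\le\Lambda_{\max}\big\|R^*|f|\big\|^2 ,$$
which gives the upper bound.

For the lower bound, let $\psi$ be bounded, put $a=\psi/\mu$, and define
$$(\mathcal K\psi)_j(t)=\sum_k\int_0^ta_k(s)\,\mathbb E\{\lambda_k(s)\delta_j^{k,s}(t)\}\,ds .$$
By Lemma S1, $\mathcal K$ is a Volterra operator whose kernel is bounded by $r$. Its Neumann series converges on $[0,T]$, so we may choose a bounded $\psi$ with $\psi+\mathcal K\psi=f$.

We claim that $|\psi|\le R|f|$. Define the bounded functions
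$$e_j^\pm(t)=\psi_j^\pm(t)+\sum_k\int_0^t\mathbb E\big[\lambda_k(s)\{a_k(s)\delta_j^{k,s}(t)\}^\pm\big]\,ds,\qquad D=\max(e^+,e^-).$$
Then $e^+-e^-=f$ and $|\psi|\le D$.

Since $h$ is nondecreasing and 1-Lipschitz, $\delta_j^{k,s}(t)$ is $X_j^{k,s}(t)-X_j(t)$ multiplied by a factor in $[0,1]$. Let $\pi_i^\pm$ be the positive and negative parts of the signed measure $a_k(s)(N_i^{k,s}-N_i)$. It follows that
$$\{a_k(s)\delta_j^{k,s}(t)\}^\pm\le\sum_i\big(\omega_{ji}^+*\pi_i^\pm+\omega_{ji}^-*\pi_i^\mp\big)(t).$$
The measure $\pi^\pm$ has an atom $a_k^\pm(s)$ at node $k$ and time $s$. After time $s$, its compensator at node $i$ is $\{a_k(s)\delta_i^{k,s}(v)\}^\pm dv$. Multiply the display by $\lambda_k(s)$, take expectations, integrate over $s$ and sum over $k$. The atoms contribute $\mu a^\pm=\psi^\pm$, so
$$e_j^\pm-\psi_j^\pm\le\sum_i\big(\omega_{ji}^+*e_i^\pm+\omega_{ji}^-*e_i^\mp\big)\le(WD)_j .$$
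At each node and time, one of $\psi^+$ and $\psi^-$ is zero. Hence $\min(e^+,e^-)\le WD$, and $D\le|f|+WD$. The claim follows from (2).

Now let $S=\sum_k\int_0^Ta_k\,d\mathcal M_k$. By Lemma S1 and Fubini's theorem,
$$\operatorname{Cov}\{N(f),S\}=\sum_k\int_0^Ta_k\,\mathbb E(\lambda_kG_k)\,ds=\langle f,\psi+\mathcal K\psi\rangle=\|f\|^2 .$$
By the claim,
$$\operatorname{Var}S=\langle\psi,\psi/\mu\rangle\le\frac{\|f\|^2}{\Lambda_{\min}(1-\rho)^2}.$$
The Cauchy–Schwarz inequality completes the proof. $\square$

### A6 Proof of Theorem 5

We choose the constants in the order $K,C_0,C_1,c_0$. Put $\Lambda=\bar h/(1-\rho)$, so that $\mu\le\Lambda$.

For small $c_0$ we have $\Delta_*\le1$. The two terms of $\Delta_*^2$ then give $M\le2K\min(T^{2/5},\sqrt{T/x})$. Hence
$$\ell\ge\frac{\max(T^{3/5},\sqrt{Tx})}{2K},$$
and $(M+x+\log T)/\ell$ is as small as we wish when $c_0$ is small. Since $\sqrt x/T\le\Delta_*^{2+1/(2d)}$, we also have
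$$\sqrt{(M+x)x}\,/\,T\le(\sqrt{2K}+1)\Delta_*^2.\tag{S4}$$

**Step 1: stochastic error.** Restart the process from an empty history at the beginning of each half-bin, keeping the Poisson processes. This sets the background to $-\infty$ before the restart. In Theorem 1(i) we then have $u\le\bar h$ before the restart and $u=0$ after it. The operator $W^n$ looks back at most $nb$ time units. On the quarter used in (4), the two intensities therefore differ in $L^1$ by at most $\Lambda\rho^{\ell/(4b)}$.

The restarted counts thus equal the observed counts, except on an event of probability at most $pT\Lambda\rho^{\ell/(4b)}\le\alpha/2$. They are independent across the $2M$ half-bins. We work with them from now on.

Fix $j$, and write its two vectors of empirical rates as
$$Y=y+\xi/\sqrt\ell,\qquad Z=z+\zeta/\sqrt\ell,$$
where $y$ and $z$ are their means. Each entry of $y$ and $z$ is within $1/T$ of the average of $\mu_j$ over the corresponding quarter. We also regard $y$ and $z$ as step functions, constant on the bins. If $\Pi$ is the centering projection on $\mathbb R^M$, then
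$$U_j=\frac{y^\top\Pi z}{M}+\frac{y^\top\Pi\zeta+z^\top\Pi\xi}{M\sqrt\ell}+\frac{\xi^\top\Pi\zeta}{T}.$$

By Lemma S2, $\mathbb Ee^{\theta\xi_i}\le e^{C\theta^2}$ for $|\theta|\le c\sqrt\ell$, and likewise for $\zeta_i$. By independence and Chernoff's bound, every fixed unit vector $v$ satisfies
$$\mathbb P\big(|v^\top\xi|>C\sqrt\eta\big)\le2e^{-\eta},\qquad0<\eta\le c\ell .$$
Take $\eta=\log(16p/\alpha)\le Cx$. Since $M+\eta$ is small compared with $\ell$, a $1/2$-net of the sphere with at most $5^M$ points gives $\|\xi\|_2\le C\sqrt{M+\eta}$ with probability at least $1-2e^{-\eta}$.

Apply the bound for fixed vectors to the two linear terms, and to the bilinear term conditionally on $\xi$. Using (S4) and a union bound, with probability at least $1-\alpha/2$, every node satisfies
$$\big|U_j-y^\top\Pi z/M\big|\le C\Delta_*\{\operatorname{sd}(y)+\operatorname{sd}(z)\}+C_0\Delta_*^2.\tag{S5}$$
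This defines $C_0$. If $\Delta(\nu)=0$, the restarted counts of each node are identically distributed, so $\Pi y=\Pi z=0$. The level is therefore at most $\alpha$.

**Step 2: some mean intensity varies.** Suppose that $\Delta=\Delta(\nu)\ge C_1\Delta_*$, with $C_1\ge1$. Then $T^{-1/2}\le\Delta/C_1$. Write $R$ as convolution with a matrix of measures $R_{jk}(ds)$ on $[0,\infty)$. The row sum condition gives
$$\sum_k\int R_{jk}(ds)\le\frac1{1-\rho},\qquad\sum_k\int\sqrt s\,R_{jk}(ds)\le\sum_n\rho^n\sqrt{nb}\le C.\tag{S6}$$

For $t,t'\in[0,T]$, apply Theorem 1(ii) to $\nu$ and its translate $\nu(\cdot+t'-t)$. The second process has the law of a translate of the first. By Assumption 2,
$$\kappa|\nu_j(t')-\nu_j(t)|\le\sum_k\int|\mu_k(t'-s)-\mu_k(t-s)|\,R_{jk}(ds).$$
Take norms in $L^2([0,T]^2,\,dt\,dt'/(2T^2))$. The left side has norm $\kappa\operatorname{sd}(\nu_j)$. Separating the region where $t,t'\ge s$ from its complement shows that the integrand has norm at most $\operatorname{sd}(\mu_k)+\Lambda\sqrt{s/T}$.

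Put $V=\max_k\operatorname{sd}(\mu_k)$. Minkowski's inequality and (S6) give $\kappa\Delta\le V/(1-\rho)+CT^{-1/2}$. For large $C_1$,
$$V\ge\kappa(1-\rho)\Delta/2.\tag{S7}$$

**Step 3: the bins resolve this variation.** Let $0\le\tau\le\ell$, and apply Theorem 1(i) to $\nu$ and $\nu(\cdot+\tau)$. Here $u_k(t)\le|\nu_k(t+\tau)-\nu_k(t)|$ for $t\ge0$, and $u_k(t)\le\bar h$ for $t<0$. By Minkowski's inequality and (S6),
$$\Big[\frac1T\int_0^{T-\tau}\{\mu_j(t+\tau)-\mu_j(t)\}^2dt\Big]^{1/2}\le\varpi:=\frac CM\max_k\|g_k'\|_{L^2}+\frac C{\sqrt T}.$$

The interpolation inequality on $[0,1]$ (Adams and Fournier, 2003, Chapter 5) states that
$$\|g'\|_{L^2}\le C_d\big(\epsilon^{-1}\|g\|_{L^2}+\epsilon^{d-1}\|g^{(d)}\|_{L^2}\big),\qquad0<\epsilon\le1 .$$
Apply it to $g_k-\int g_k$ with $\epsilon=\Delta_*^{1/d}$, so that $\epsilon M\ge K$. This gives $\varpi\le C\Delta(1/K+1/C_1)$, where $C$ does not depend on $K$ or $C_1$.

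For $t$ in a bin $I$, Jensen's inequality bounds the squared difference between $\mu_j(t)$ and its average over a quarter of $I$ by
$$\frac4\ell\int_I\{\mu_j(t)-\mu_j(t')\}^2dt'.$$
Averaging over $t\in[0,T]$ gives at most $8\varpi^2$. Thus $y$ and $z$ lie within $\sqrt8\,\varpi+1/T$ of $\mu_j$ in $L^2(dt/T)$. By (S7), this distance is at most $V/5$ when $K$ and $C_1$ are large.

Choose $j$ with $\operatorname{sd}(\mu_j)=V$. Then $\operatorname{sd}(y),\operatorname{sd}(z)\le6V/5$, and
$$y^\top\Pi z/M\ge V^2\big(1-\tfrac25-\tfrac1{25}\big)\ge V^2/2 .$$
By (S5) and (S7), $U_j>C_0\Delta_*^2$ once $C_1$ is large enough. This proves (i).

**Step 4: lower bound.** Take $h(y)=y^+$, no edges, and $a_0=\bar h/2$. Under the null, let every background equal $a_0$. Let $\varphi$ be smooth and supported in $(0,1)$, with $\int\varphi=0$ and $\int\varphi^2=1$. Put $\Delta=c_1\Delta_*$ and $n=\lceil\Delta_*^{-1/d}\rceil$. Under the alternative, choose one node uniformly and give it the rescaled background
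$$g(v)=a_0+\Delta\sum_{i=1}^n\sigma_i\,\varphi(nv-i+1),$$
where the $\sigma_i$ are independent random signs. For small $c_1$, these processes lie in $\mathcal P$ and have $\Delta(\nu)=\Delta$.

For Poisson processes with intensities $f_0,f_1,f_2$, the likelihood ratios relative to $f_0$ satisfy
$$\mathbb E_0(L_1L_2)=\exp\int\frac{(f_1-f_0)(f_2-f_0)}{f_0}.\tag{S8}$$
The $\chi^2$ divergence of the mixture from the null is therefore $(e^H-1)/p$, where
$$H=n\log\cosh\frac{T\Delta^2}{a_0n}\le\min\Big(\frac{T\Delta^2}{a_0},\ \frac{T^2\Delta^4}{2a_0^2n}\Big).$$
Depending on which term of $\Delta_*^2$ is larger, either $T\Delta_*^2\le2x$ or $T^2\Delta_*^{4+1/d}\le8x$. Hence $H\le\epsilon x$, where $\epsilon\to0$ as $c_1\to0$. By concavity, the divergence is at most $\{(ep)^\epsilon-1\}/p\le e\epsilon$. Every test has risk at least $1-\sqrt{e\epsilon}/2$, which proves (ii). $\square$

### A7 Proof of Theorem 6

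**Step 1: construction.** Let $a_0=\bar h/2$ and $g(v)=a_0+a_1\cos(2\pi v)$, where $a_1=\min\{a_0/2,\,L(2\pi)^{-d}\}$. Nodes $2,\dots,p$ are independent Poisson processes with intensity $g(t/T)$. For a small $\epsilon>0$, put $\theta^2=\epsilon A/T$. The conditions on $T$ give
$$s\theta\le\sqrt\epsilon,\qquad Ts^2\theta^4\le\epsilon^2.\tag{S9}$$

For a set $S\subset\{2,\dots,q+1\}$ of size $s$, let $P_S$ have $\nu_1=a_0$ and $\omega_{1k}=\theta\mathbf 1_{(0,b]}$ for $k\in S$. Let $Q$ have no edges, and give its first node the background
$$\nu_1^Q(t)=a_0+s\theta\int_{t-b}^tg(v/T)\,dv .$$
For small $\epsilon$, all these processes lie in the stated class, and each $P_S$ satisfies the null. The function $\nu_1^Q$ is a sinusoid of period $T$ and amplitude $s\theta a_1(T/\pi)\sin(\pi b/T)$. Since $T\ge2b$, we have $\operatorname{sd}(\nu_1^Q)\ge cs\theta$. It remains to show that the uniform mixture of the $P_S$ is within $C\sqrt\epsilon$ of $Q$ in total variation.

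**Step 2: truncation.** Extend nodes $2,\dots,p$ back to time $-b$, and put
$$\xi_S(t)=\theta\sum_{k\in S}\Big\{N_k([t-b,t))-\int_{t-b}^tg(v/T)\,dv\Big\},\qquad\tilde\xi_S=\xi_S\mathbf 1\{|\xi_S|\le a_0\}.$$
Poisson moments give
$$\mathbb E\xi_S^4\le Cs^2\theta^4,\qquad0\le\mathbb E\xi_S\xi_{S'}\le C\theta^2|S\cap S'| .$$
Let $\tilde P_S$ give node 1 the intensity $\nu_1^Q+\tilde\xi_S$. This differs from its intensity under $P_S$ only through the events before time zero and through the truncation. Couple the two by thinning. On the observed data, their total variation distance is at most $Cs\theta+CTs^2\theta^4$, which is at most $C\sqrt\epsilon$ by (S9).

**Step 3: second moment.** Let $L_S=d\tilde P_S/dQ$ on the extended data. Conditioning on nodes $2,\dots,p$ and using (S8), we obtain
$$\mathbb E_Q(L_SL_{S'})=\mathbb E\exp\int_0^T\frac{\tilde\xi_S\tilde\xi_{S'}}{\nu_1^Q}\,dt .$$
Split the integral into terms $B_i$ over consecutive intervals of length $b$, the last possibly shorter. Each term is bounded by $a_0b$ in absolute value. The even terms are independent, and so are the odd terms. By the Cauchy–Schwarz inequality,
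$$\mathbb E_Q(L_SL_{S'})\le\prod_i(\mathbb Ee^{2B_i})^{1/2}\le\exp\sum_i(\mathbb EB_i+C\,\mathbb EB_i^2).$$
We have $\mathbb EB_i^2\le Cs^2\theta^4$ and $|\tilde\xi_S\tilde\xi_{S'}-\xi_S\xi_{S'}|\le(\xi_S^4+\xi_{S'}^4)/a_0^2$. By (S9),
$$\mathbb E_Q(L_SL_{S'})\le\exp\big(C\epsilon A|S\cap S'|+C\epsilon^2\big).$$

For independent uniform $S$ and $S'$, the moment generating function of $|S\cap S'|$ is at most that of a $\mathrm{Binomial}(s,s/q)$ variable (Hoeffding, 1963). If $C\epsilon\le1$, then
$$\mathbb Ee^{C\epsilon A|S\cap S'|}\le\exp\Big[\frac{s^2}q\big\{(1+q/s^2)^{C\epsilon}-1\big\}\Big]\le e^{C\epsilon}.$$
So the mixture of the $\tilde P_S$ has $\chi^2$ divergence $O(\epsilon)$ from $Q$. Together with Step 2, this gives the required bound in total variation. Taking $\epsilon$ small completes the proof. $\square$

### A8 Proof of Lemma S1

Forcing an event at $(k,s)$ adds the bounded function $\omega_{\cdot k}(\cdot-s)$ to the background. For $E\in\mathcal F_{s-}$, the function $\phi(t)=\mathbb E\{\mathbf 1_E|\delta^{k,s}(t)|\}$ is therefore bounded. The Lipschitz property gives
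$$\phi\le\mathbb P(E)\,|\omega_{\cdot k}(\cdot-s)|+W\phi .$$
The first assertion follows from (2).

We use the Clark–Ocone formula for Poisson processes (Last and Penrose, 2011). It states that, for a square integrable functional $F$, the variable $F-\mathbb EF$ is the compensated Poisson integral of a predictable version of $\mathbb E(D_{k,s,z}F\mid\mathcal F_{s-})$. Here $D_{k,s,z}F$ is the change in $F$ caused by adding the point $(s,z)$ to $\overline N_k$.

For $F=N(f)$, this change is
$$\mathbf 1\{z\le\lambda_k(s)\}\,\{N^{k,s}(f)-N(f)\}.$$
Its conditional expectation is $\mathbf 1\{z\le\lambda_k(s)\}\,G_k(s)$. Integrating over $z$ gives the representation. The first assertion gives $|G|\le R^*|f|$. $\square$

### A9 Proof of Lemma S2

Consider the norms $\|g\|_1=\sum_k\int_0^T|g_k|$ and $\|g\|_\diamond=\sum_k\sup_t|g_k(t)|$. By the row sum condition, $W^*$ has norm at most $\rho$ for each of them. Let $f$ be the indicator of $I$ at node $j$, and put $\Gamma=R^*f$. The integrand in Lemma S1 satisfies $|G|\le\Gamma$, and
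$$\|\Gamma\|_\diamond\le\frac1{1-\rho},\qquad\|\Gamma\|_1\le\frac{|I|}{1-\rho}.$$

For bounded predictable $H$, the stochastic exponential
$$\mathcal E(H)=\exp\{N(H)-\langle e^H-1,\lambda\rangle\}$$
has mean at most one. We have $e^v-1-v\le v^2$ for $|v|\le1$. So, for small $\theta$ and with $\beta=4\theta^2\Gamma^2$,
$$\theta\{N_j(I)-\mathbb EN_j(I)\}\le\tfrac12\log\mathcal E(2\theta G)+\tfrac12\langle\beta,\lambda\rangle.\tag{S10}$$

Put $g=\sum_{n\ge0}(\rho^{-1/2}W^*)^n\beta$ and $y=W^*g$. Then $\|g\|_\diamond\le C\theta^2$ and $\|g\|_1\le C\theta^2|I|$. For small $\theta$, the function $y\ge0$ is uniformly small, so
$$g=\beta+\rho^{-1/2}y\ge\beta+e^y-1 .$$
The bound $\lambda_k\le\bar h+\sum_i|\omega_{ki}|*dN_i$ gives $\langle g,\lambda\rangle\le\bar h\|g\|_1+N(y)$. Consequently,
$$\langle\beta,\lambda\rangle\le\langle g,\lambda\rangle-\langle e^y-1,\lambda\rangle\le\bar h\|g\|_1+\log\mathcal E(y).$$
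Substitute this into (S10), exponentiate, and apply the Cauchy–Schwarz inequality. The moment generating function is at most $\exp(\bar h\|g\|_1/2)\le\exp(C\theta^2|I|)$. $\square$
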